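# A SHARP COMPLEXITY BOUND FOR THE SUBGRADIENT METHOD WITH LIPSCHITZ CONTINUOUS SCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the subgradient method in which each step is scaled by a matrix that depends on the current point, as in the affine scaling subgradient method of Frenk, Sturm and Zhang. The matrix is assumed to be bounded, uniformly positive definite and Lipschitz continuous. It need not be a Hessian. The objective is convex and Lipschitz continuous, and all feasible points lie within a bounded distance of the optimal set. We prove that $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ iterations with a constant stepsize give accuracy $\epsilon$, independently of the dimension. This holds for the last iterate if the subgradients are exact, and in expectation for a random iterate if they are unbiased with bounded third moments. In high dimension, no sequence of stepsizes in $(0,1]$ fixed in advance removes the logarithm. The upper bound extends to the ordinary projected stochastic subgradient method on problems that become convex after a bi-Lipschitz change of variables with Lipschitz Jacobian. The known bound for that method was of order $\epsilon^{-3}$.

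**Key words:** Subgradient method, variable metric, affine scaling, hidden convexity, iteration complexity.

**AMS subject classification:** 90C25, 90C15, 90C60.

## 1 Introduction

This paper concerns the problem

$$\text{(P)}\qquad \begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & x\in K,\end{array}$$

where $K\subseteq\Re^n$ is closed and convex and $f$ is convex but possibly nondifferentiable. We analyze the iteration

$$x_{k+1}=x_k-t_kH(x_k)^{-1}g_k, \tag{1.1}$$

followed by a projection if necessary. Here $g_k$ is a subgradient or an unbiased estimate of one, and $H(x)$ is a positive definite matrix, called the *scaling*.

Iterations of this form arise in several ways. Frenk, Sturm and Zhang [8] used the scaling $H(x)=\mathrm{diag}(x)^{-2}$ of Dikin [5] to keep the iterates inside a polytope. The natural gradient method [1] takes $H$ from a Riemannian metric. A scaling also appears when the ordinary subgradient method is applied to a problem with *hidden convexity*, that is, one that becomes convex after a possibly unknown change of variables. In the new variables that method is (1.1) up to second order terms. Examples from control, reinforcement learning and revenue management are collected in [6].

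For constant $H$, the number of iterations needed for accuracy $\epsilon$ is of order $\epsilon^{-2}$, and this is optimal in high dimension [14, 17]. The same order is obtained on bounded sets when $H$ is the Hessian of a smooth, strongly convex function, since (1.1) is then a small perturbation of mirror descent; see [2, 3, 9, 11] for arguments of this kind. Being a Hessian is a severe restriction, which already excludes $I+xx^T$. Gunasekar, Woodworth and Srebro [10] studied scalings without this property and obtained a rate for smooth, strongly convex objectives. The usual analysis of subgradient methods cannot be extended to such scalings, because it also bounds the regret against changing objectives. Barakat et al. [3] showed that this regret can grow linearly when the scaling induced by a change of variables is not a Hessian.

The convergence proof of [8] takes another route. Once the iterates are confined to a compact set, it uses only the Lipschitz continuity of the scaling. It compares the iterates with a point lying a fraction $\lambda$ of the way from a cluster point to the optimum. Convexity then gives a gain of order $\lambda$, while the variation of the scaling costs order $\lambda^2$. At accuracy $\epsilon$, this argument requires $\lambda=\mathcal O(\epsilon)$ and $t_k=\mathcal O(\epsilon^2)$, so it cannot give fewer than order $\epsilon^{-3}$ iterations.

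The exponent 3 also appears for hidden convexity. Fatkhullin, He and Hu [6] proved the bound $\tilde{\mathcal O}(\epsilon^{-3})$ for the projected stochastic subgradient method, assuming weak convexity but no smoothness of the change of variables. The exponent 2 has been reached by other algorithms. Chen et al. [4] use a preconditioned method for separable changes of variables. A result reported in [18] gives $\mathcal O(\epsilon^{-2}\log^3(1/\epsilon))$ oracle calls for a method organized in epochs. It assumes bounded second moments, no constraints, and a smooth bi-Lipschitz change of variables.

We determine what the loss of the Hessian property costs in (1.1): it costs one logarithm. Suppose that $H$ is bounded, uniformly positive definite and Lipschitz continuous, that $f$ is Lipschitz continuous, and that $K$ lies within a bounded distance of the optimal set.

- With a suitable constant stepsize, $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ iterations suffice. Theorem 4.1 proves this in expectation for stochastic subgradients with bounded third moments. With second moments only, it gives $\log^3$ in place of $\log$. Theorem 4.2 proves it for the last iterate when the subgradients are exact.
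- In high dimension, $\Omega(\epsilon^{-2}\log(1/\epsilon))$ iterations are necessary for every sequence of stepsizes in $(0,1]$ chosen in advance (Theorem 5.1).
- The upper bounds hold for the unmodified projected subgradient method under hidden convexity, with constraints, if the change of variables is bi-Lipschitz and has a Lipschitz Jacobian (Theorem 6.1).

We keep the comparison point of [8], but we do not estimate the variation of the scaling step by step. Its accumulated effect is a discrete line integral along the path of the iterates. We bound this integral by the squared increments of the path on all dyadic time scales. These increments are small because the objective is the same at every step, which explains the contrast with [3].

Section 2 describes the method. Section 3 contains the main estimate, and Section 4 derives the rates from it. Section 5 gives the lower bound. Section 6 treats hidden convexity and the path-following scheme suggested in [8], and Section 7 lists some remaining questions.

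## 2 The scaled subgradient method

Let $\|\cdot\|$ denote the Euclidean norm and the induced matrix norm. We assume that $f$ has Lipschitz constant $L$ on $K$, that its minimum $f^*$ is attained on a set $X^*$, and that

$$\mathrm{dist}(x,X^*)\le R\quad\text{for all }x\in K. \tag{2.1}$$

The symmetric matrices $H(x)$ satisfy

$$I\preceq H(x)\preceq\kappa I,\qquad \|H(x)-H(y)\|\le\beta\|x-y\|\qquad\text{for all }x,y\in K. \tag{2.2}$$

Starting from $x_0\in K$, the method computes

$$x_{k+1}=\arg\min_{x\in K}\Big\{t_kg_k^Tx+\tfrac12(x-x_k)^TH(x_k)(x-x_k)\Big\}. \tag{2.3}$$

This is (1.1) whenever the constraint is inactive. We write $d_k=x_{k+1}-x_k$ and $f_k=f(x_k)$.

Let $\mathcal F_k$ be the history before $g_k$ is drawn, and let $\mathbb E_k$ be the corresponding conditional expectation. We assume

$$\mathbb E_kg_k\in\partial f(x_k),\qquad \mathbb E_k\|g_k\|^p\le L^p, \tag{2.4}$$

with $p=2$ or $p=3$. The subgradient inequality defining $\partial f$ is required only on $K$.

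The analysis uses just two properties of the iterates. We call an adapted sequence in $K$ *admissible*, with parameters $(t,M,p)$, if $f$ has Lipschitz constant $M$ and, for all $k$,

$$t(f_k-f(u))\le (u-x_k)^TH(x_k)\,\mathbb E_kd_k+t^2M^2\quad\text{for all }u\in K\text{ with }\beta\|u-x_k\|\le1, \tag{2.5}$$

$$\mathbb E_k\|d_k\|^p\le(tM/\sqrt\kappa)^p. \tag{2.6}$$

Admissibility with $p=3$ implies admissibility with $p=2$. It is preserved when the sequence is restarted at a bounded stopping time.

**Lemma 2.1** *If $t_k=t$ for all $k$, then the sequence (2.3) is admissible with $M=\sqrt\kappa L$.*

PROOF.

Put $\|g_k\|_*^2=g_k^TH(x_k)^{-1}g_k\le\|g_k\|^2$. The optimality condition of (2.3) is

$$(t_kg_k+H(x_k)d_k)^T(u-x_{k+1})\ge0\quad\text{for all }u\in K.$$

Taking $u=x_k$ gives $d_k^TH(x_k)d_k\le-t_kg_k^Td_k$. By the Cauchy–Schwarz inequality, both sides are then at most $t_k^2\|g_k\|_*^2$. Consequently,

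$$\|d_k\|\le t_k\|g_k\|_*,\qquad t_kg_k^T(x_k-u)\le(u-x_k)^TH(x_k)d_k+t_k^2\|g_k\|_*^2 \tag{2.7}$$

for all $u\in K$. Now take conditional expectations and use (2.4). □

For a positive integer $N$ we shall use the constants

$$\nu=\lceil\log_2N\rceil+1,\qquad \Gamma=2+100\sqrt{2\kappa}\,\beta R\nu,\qquad \lambda=1/\Gamma,\qquad \rho=\lambda R,\qquad r=\sqrt{2\kappa}\,\rho. \tag{2.8}$$

They satisfy $\lambda\le1/2$ and $\beta r\nu\le1/100$. If $x^*$ is the optimal point nearest to $x\in K$, then the comparison point $u=(1-\lambda)x+\lambda x^*$ satisfies

$$\|u-x\|\le\rho,\qquad f(u)-f^*\le(1-\lambda)(f(x)-f^*). \tag{2.9}$$

## 3 Freezing the scaling

The next lemma shows that the classical inequality of the subgradient method holds, up to constant factors, while the iterates stay in a ball of radius $r$ and above a fixed level. The radius is of order $1/\log N$. A step-by-step estimate would require a radius of order $\epsilon$.

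**Lemma 3.1** *Let the sequence be admissible, and let $u\in K$ and $\ell\ge f(u)$ be $\mathcal F_0$-measurable. Let $T\le N$ be a stopping time such that*

$$\|x_k-u\|\le r\quad\text{and}\quad f_k\ge\ell\qquad\text{for }0\le k<T.$$

*Then*

$$\mathbb E_0\Big[\|x_T-u\|^2+t\sum_{k<T}(f_k-\ell)\Big]\le2\kappa\|x_0-u\|^2+4t^2M^2\,\mathbb E_0T.$$

PROOF.

We may assume $T\ge1$, and we write $\mathbb E$ for $\mathbb E_0$. Put $|v|^2=v^TH(u)v$, so that $\|v\|^2\le|v|^2\le\kappa\|v\|^2$. Let $B=\{x\in K:\|x-u\|\le r\}$. For $a\in B$ define

$$w_a(x)=(H(x)-H(u))(a-x).$$

By (2.2), $w_a$ has Lipschitz constant $3\beta r$ on $B$, and $\|w_a(x)\|\le\beta r\|a-x\|$ there.

Let $k<T$, and let $a\in B$ be $\mathcal F_k$-measurable. Then $\beta\|a-x_k\|\le1$. Expanding $|x_k+d_k-a|^2$ and using (2.5) and (2.6) gives

$$\mathbb E_k|x_{k+1}-a|^2\le|x_k-a|^2-2t(f_k-f(a))+3t^2M^2+2\,\mathbb E_k\,w_a(x_k)^Td_k. \tag{3.1}$$

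To sum the last term, extend the stopped sequence to all integers: $y_k=x_0$ for $k\le0$, and $y_k=x_{\min(k,T)}$ for $k\ge0$. Abbreviate $w_k=w_a(y_k)$. Merging neighboring intervals repeatedly yields the identity

$$\sum_{k=i}^{i+2^s-1}w_k^T(y_{k+1}-y_k)=w_i^T(y_{i+2^s}-y_i)+\sum_{q=0}^{s-1}\sum_j(w_{j+2^q}-w_j)^T(y_{j+2^{q+1}}-y_{j+2^q}),$$

where $j$ runs over the integers in $[i,i+2^s)$ that are congruent to $i$ modulo $2^{q+1}$. This decomposition is familiar from the Young integral and the sewing lemma [7, 19].

A term of the double sum vanishes unless $j+2^q<T$, and in that case $y_j$ and $y_{j+2^q}$ lie in $B$. The Lipschitz bound on $w_a$ therefore gives

$$2\sum_{k=i}^{i+2^s-1}w_k^T(y_{k+1}-y_k)\le2w_i^T(y_{i+2^s}-y_i)+3\beta r\sum_{q=0}^{s-1}\sum_{j=0}^{2^{s-q}-1}|y_{i+(j+1)2^q}-y_{i+j2^q}|^2. \tag{3.2}$$

Introduce the finite quantities

$$Q_q=2^{-q}\sum_{i\in\mathbb Z}\mathbb E|y_{i+2^q}-y_i|^2,\qquad D=\max_k\mathbb E|y_k-u|^2,$$

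$$S=t\,\mathbb E\sum_{k<T}(f_k-\ell),\qquad W=t^2M^2\,\mathbb ET.$$

We first bound $Q_s$. Let $m=2^s$. Fewer than $m$ negative indices $i$ contribute to the sum defining $Q_s$, each by at most $4D$.

For $i\ge0$ the increment $y_{i+m}-y_i$ vanishes unless $i<T$. On that event, sum (3.1) with $a=x_i$ over $i\le k<\min(i+m,T)$. Here $f(a)-f_k\le f_i-\ell$ and $w_a(x_i)=0$. Hence (3.2) yields

$$\begin{aligned}\mathbb E|y_{i+m}-y_i|^2\le{}&2tm\,\mathbb E[(f_i-\ell)\mathbf 1_{i<T}]+3t^2M^2\sum_{k=i}^{i+m-1}\mathbb E\,\mathbf 1_{k<T}\\&+3\beta r\sum_{q=0}^{s-1}\sum_{j=0}^{2^{s-q}-1}\mathbb E|y_{i+(j+1)2^q}-y_{i+j2^q}|^2.\end{aligned}$$

Summing over $i$ and dividing by $m$, we obtain

$$Q_s\le4D+2S+3W+3\beta r\sum_{q<s}Q_q.$$

Since $3\beta r\nu\le0.03$, the largest of $Q_0,\dots,Q_{\nu-1}$ is at most $(4D+2S+3W)/0.97$. Thus

$$3\beta r\sum_{q<\nu}Q_q\le\frac{4D+2S+3W}{32}. \tag{3.3}$$

Next, sum (3.1) with $a=u$ over $0\le k<T$. Since $2^{\nu-1}\ge N$, we may apply (3.2) with $s=\nu$ and any $i$ in the range $-2^{\nu-1}<i\le0$. For each such $i$, the first term on the right of (3.2) has expectation

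$$2\,\mathbb E\,w_u(x_0)^T(x_T-x_0)\le2\beta r\,|x_0-u|\;\mathbb E|x_T-x_0|\le4\beta rD\le D/25.$$

Average over these values of $i$. They are equidistributed modulo $2^q$ for each $q<\nu$, so the average expectation of the $q$-th inner sum in (3.2) is at most $Q_q$. Using (3.3) and $f(u)\le\ell$, we get

$$\mathbb E|x_T-u|^2+2S\le|x_0-u|^2+3W+\frac D{25}+\frac{4D+2S+3W}{32}.$$

It follows that

$$\mathbb E|x_T-u|^2+S\le|x_0-u|^2+3.1\,W+D/6. \tag{3.4}$$

The same inequality holds for each stopping time $\min(T,k)$, for which $D$ and $W$ are no larger. Hence $D\le|x_0-u|^2+3.1\,W+D/6$. The right side of (3.4) is therefore at most $1.2|x_0-u|^2+3.72\,W$, which proves the lemma. □

## 4 Rate of convergence

In the proofs of this section we take $f^*=0$.

We begin with random sequences. These may leave the ball of Lemma 3.1, so we apply the lemma repeatedly at each level and then integrate over the levels. For $\ell>0$ let $C_\ell=\{x\in K:f(x)\le\ell\}$. With $\theta=4tM^2$, define

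$$V_\ell(x)=\min\{\mathrm{dist}(x,C_\ell),\rho\}^2,\qquad U_\ell=\{x\in K:0<\mathrm{dist}(x,C_\ell)\le\rho\},$$

$$\phi_\ell(x)=\mathbf 1_{x\in U_\ell}\,(f(x)-\ell-\theta)^+-\theta\,\mathbf 1_{\ell<f(x)<\ell+\theta}.$$

**Lemma 4.1** *For an admissible sequence, $\ell>0$ and $0\le j<N$,*

$$t\,\mathbb E\sum_{k=j}^{N-1}\phi_\ell(x_k)\le2\kappa\,\mathbb EV_\ell(x_j)+2\kappa\,\mathbb E\sum_{k=j}^{N-1}\|d_k\|^2\,\mathbf 1_{f_k\le\ell<f_{k+1}}.$$

PROOF.

Put $v_k=V_\ell(x_k)$ for $k<N$, and $v_N=0$. We divide $\{j,\dots,N-1\}$ into consecutive blocks. Suppose that a block starts at the stopping time $\sigma$.

If $x_\sigma\notin U_\ell$, the block is $\{\sigma\}$. In this case $\phi_\ell(x_\sigma)\le0$, and either $x_\sigma\in C_\ell$ or $v_\sigma=\rho^2$. In both situations,

$$v_{\sigma+1}\le v_\sigma+\|d_\sigma\|^2\,\mathbf 1_{f_\sigma\le\ell<f_{\sigma+1}}.$$

If $x_\sigma\in U_\ell$, let $u$ be the point of $C_\ell$ nearest to $x_\sigma$. Let $T$ be the first $k>\sigma$ for which $f_k\le\ell$, or $\|x_k-u\|>r$, or $k=N$. The block is $\{\sigma,\dots,T-1\}$.

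Each of the three stopping conditions implies $2\kappa v_T\le\|x_T-u\|^2$, because $r^2=2\kappa\rho^2$. Inside the block we have $f_k>\ell$, and so $\phi_\ell(x_k)\le f_k-\ell-\theta$. Lemma 3.1 now gives

$$\mathbb E_\sigma\Big[2\kappa v_T+t\sum_{k=\sigma}^{T-1}\phi_\ell(x_k)\Big]\le2\kappa v_\sigma.$$

There are at most $N$ blocks. Adding their contributions and taking expectations proves the lemma. □

Put $\Gamma_3=\Gamma$ and $\Gamma_2=\nu\Gamma^2$, and let

$$\epsilon=8\max\Big\{\frac{\kappa R^2}{tN},\ tM^2\Gamma_p\Big\}.$$

Then $\theta\le\lambda\epsilon/2$. We integrate Lemma 4.1 over $\ell\ge\epsilon$ against $d\ell/\ell$ and estimate the three terms in turn.

Suppose that $f(x)\ge2\epsilon$. By (2.9), $x\in U_\ell$ whenever $(1-\lambda)f(x)\le\ell<f(x)$, and all these levels are at least $\epsilon$. The first part of $\phi_\ell(x)$ therefore contributes at least

$$\frac{(\lambda f(x)-\theta)^2}{2f(x)}\ge\frac{\lambda^2f(x)}4.$$

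For every $x$, the second part contributes at least $-\theta^2/\epsilon\ge-\lambda^2\epsilon/4$. Hence, for all $x\in K$,

$$\int_\epsilon^\infty\phi_\ell(x)\,\frac{d\ell}\ell\ge\frac{\lambda^2}4(f(x)-3\epsilon). \tag{4.1}$$

Since $V_\ell(x)=0$ for $\ell\ge f(x)$, we also have

$$\int_\epsilon^\infty V_\ell(x)\,\frac{d\ell}\ell\le\rho^2\log(1+f(x)/\epsilon). \tag{4.2}$$

For the last term we claim that

$$2\kappa\,\mathbb E\Big[\|d_k\|^2\int_\epsilon^\infty\mathbf 1_{f_k\le\ell<f_{k+1}}\frac{d\ell}\ell\Big]\le\frac{t\lambda^2\epsilon}4. \tag{4.3}$$

If $p=3$, bound the integral by $M\|d_k\|/\epsilon$. By (2.6), the left side is then at most $2t^3M^4/\epsilon\le t\lambda^2\epsilon/32$. If $p=2$, use $f\le MR$ and $\epsilon\ge MR/\sqrt N$ to bound the integral by $\nu$. The left side is then at most $2t^2M^2\nu\le t\lambda^2\epsilon/4$.

Let $a_k=\mathbb Ef_k$. Lemma 4.1, the estimates (4.1)–(4.3) and Jensen's inequality give

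$$\sum_{k=j}^{N-1}(a_k-4\epsilon)\le\frac{8\kappa R^2}t\log(1+a_j/\epsilon)\le N\epsilon\log(1+a_j/\epsilon).$$

For $s\ge0$ and $0<\alpha\le1$ we have $\log(1+s)\le\alpha s+\log(1/\alpha)$. Apply this with $\alpha=(j+1)/(2N)$ and sum over $j$. Since $\sum_{j<N}\log(2N/(j+1))\le2N$, we obtain

$$\frac12\sum_{k<N}(k+1)a_k\le2\epsilon N(N+1)+2\epsilon N^2.$$

The average of the $a_k$ with weights $k+1$ is thus at most $16\epsilon$. This proves our first main result.

**Theorem 4.1** *Assume (2.1) and (2.2), and let the sequence be admissible with parameters $(t,M,p)$. Draw $\bar k$ from $\{0,\dots,N-1\}$, independently of the sequence, with probabilities proportional to $k+1$. Then*

$$\mathbb Ef(x_{\bar k})-f^*\le128\max\Big\{\frac{\kappa R^2}{tN},\ tM^2\Gamma_p\Big\},$$

*where $\Gamma_3=\Gamma$ and $\Gamma_2=\nu\Gamma^2$. In particular, under (2.4), the method (2.3) with $t_k=R/(L\sqrt{N\Gamma_p})$ satisfies*

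$$\mathbb Ef(x_{\bar k})-f^*\le128\,\kappa LR\sqrt{\Gamma_p/N}.$$

*For fixed $\kappa,\beta,L,R$, accuracy $\epsilon$ thus takes $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ iterations if $p=3$, and $\mathcal O(\epsilon^{-2}\log^3(1/\epsilon))$ iterations if $p=2$.*

By convexity, the same bounds hold for the correspondingly weighted average of the iterates.

We turn to deterministic admissible sequences, for which every iterate can be controlled. For the rest of this section, the constants (2.8) are those belonging to

$$N=\lceil\kappa R^2/(tM)^2\rceil. \tag{4.4}$$

The iteration index may exceed this $N$. Put $m_0=\lfloor r^2/(4t^2M^2)\rfloor$ and $\epsilon_0=16tM^2\Gamma$. Since $r^2\le\kappa R^2/2$, we have $m_0<N$.

**Lemma 4.2** *If $f_j\ge\epsilon_0$, then $f_{j+T}\le(1-\lambda/2)f_j$ for some $T\le\min\{m_0,\ 8\kappa\lambda R^2/(tf_j)\}$.*

PROOF.

Let $u$ be the point (2.9) for $x=x_j$, and let $\ell=(1-\lambda)f_j$. Let $T$ be the first $i\ge1$ for which $f_{j+i}\le(1-\lambda/2)f_j$, or $\|x_{j+i}-u\|>r$, or $i=N$. Since $4tM^2\le\lambda f_j/4$, Lemma 3.1 gives

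$$\|x_{j+T}-u\|^2+\tfrac14Tt\lambda f_j\le r^2.$$

This yields both bounds on $T$. It also excludes the second and third stopping conditions. □

The next lemma adapts the comparison of suffixes used by Shamir and Zhang [16].

**Lemma 4.3** *If $j\le k\le j+m_0$, then $f_k\le f_j+8tM^2\nu$.*

PROOF.

For $0\le m\le k-j$, let $\chi(m)$ be the minimum of $f_i$ over $k-m\le i\le k$. Suppose that it is attained at $i=k-m'$. Start Lemma 3.1 at this index, with $u=x_{k-m'}$ and $\ell=\chi(m)$.

The sequence cannot leave the ball of radius $r$ within $m'$ steps, since $4t^2M^2m'\le r^2$. We may therefore take $T=m'+1$, which gives

$$\sum_{i=k-m'}^k(f_i-\chi(m))\le4tM^2(m'+1).$$

All terms are nonnegative, and at least half of them have $i\ge k-\lfloor m/2\rfloor$. Hence $\chi(\lfloor m/2\rfloor)\le\chi(m)+8tM^2$. At most $\nu$ halvings lead from $m=k-j$ to $m=0$. □

Fix $\epsilon\ge\epsilon_0$, and let $k_0$ be the first index with $f_{k_0}\le\epsilon$. Repeated use of Lemma 4.2 shows that

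$$k_0\le\frac{8\kappa\lambda R^2}{t\epsilon}\sum_{i\ge0}(1-\lambda/2)^i=\frac{16\kappa R^2}{t\epsilon}. \tag{4.5}$$

For $k\ge k_0$, let $j\le k$ be the last index with $f_j\le\epsilon$. If $j<k$, then

$$\epsilon<f_{j+1}\le\epsilon+tM^2\le(1+\lambda/16)\epsilon.$$

By Lemma 4.2, the value returns to at most $\epsilon$ within $m_0$ further steps. Hence $k-j\le m_0$, and Lemma 4.3 gives

$$f_k\le\epsilon+8tM^2\nu\qquad\text{for all }k\ge k_0. \tag{4.6}$$

The method of [8] normalizes its steps. For a constant step length $\tau$, this means $t_k=\tau/\|g_k\|_*$. We reduce this case to the previous one. Put $t=\tau/L$, so that $t_k\ge t$. If some $g_k=0$, then $x_k$ is optimal, and we continue with zero subgradients and stepsize $t$.

Let $x(s)$ be the piecewise linear path that passes through $x_k$ at time $t_0+\dots+t_{k-1}$. On its $k$-th segment, (2.7) gives $\|d_k\|\le\tau$, $\|\dot x(s)\|\le L$, and

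$$f_k-f(u)\le(u-x_k)^TH(x_k)\dot x(s)+\tau L.$$

Let $\tilde x_j=x(jt)$. If a time $s$ on this segment lies in $[jt,(j+1)t]$, then $\|x_k-\tilde x_j\|\le2\tau$. When $\beta\|u-\tilde x_j\|\le1$, replacing $x_k$ by $\tilde x_j$ in the last inequality costs at most $2\tau L+2(\kappa+1)\tau L$.

Integration over $[jt,(j+1)t]$ now shows that $(\tilde x_j)$ is admissible with $M=3\sqrt\kappa L$. Moreover, each $x_k$ lies within distance $\tau$ of some $\tilde x_j$ with $j\ge k$, so that $f_k\le f(\tilde x_j)+tM^2$. Together with (4.5) and (4.6), this proves the following theorem.

**Theorem 4.2** *Assume (2.1) and (2.2), and let $\nu$ and $\Gamma$ be given by (2.8) and (4.4). Every deterministic admissible sequence satisfies, for all $k\ge1$,*

$$f(x_k)-f^*\le\min\Big\{f(x_0)-f^*,\ \frac{16\kappa R^2}{tk}\Big\}+tM^2(16\Gamma+9\nu).$$

*The bound holds for the method (2.3) with exact subgradients of norm at most $L$ in each of the following cases:*

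- *$t_k=t$, with $M=\sqrt\kappa L$;*
- *$t_k=\tau/\|g_k\|_*$, with $t=\tau/L$ and $M=3\sqrt\kappa L$.*

Fix $\kappa,\beta,L,R$, and let $t$ be a small multiple of $\epsilon/\log(1/\epsilon)$. Then all iterates after the first $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ are $\epsilon$-optimal. No angle condition is involved.

## 5 The logarithm is necessary

We now construct a scaling that can cancel progress of order $t^2\log(1/t)$ in a step of size $t$. On a slope $\epsilon$, only steps of size $\mathcal O(\epsilon/\log(1/\epsilon))$ then make progress. As in the classical lower bounds [14], each iteration uses a new coordinate.

Fix $\beta>0$, and put $\gamma=\beta/(20\pi)$ and $\Lambda=\frac\gamma2\log(1/\epsilon)$. Let $\epsilon\in(0,1)$ be so small that

$$\Lambda\ge1,\qquad 2\Lambda^{3/2}\epsilon^{1/4}\le1/4. \tag{5.1}$$

Let $N\le\Lambda/(2\epsilon^2)$, and let $t_0,\dots,t_{N-1}\in(0,1]$ be given. Points are written as $x=(z,y)\in\Re\times\Re^N$. The coordinates of $y$ and the unit vectors $e_j$ are numbered from $0$.

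Put $s_k=\sum_{j<k}t_j^2$ and

$$\psi(\xi)=\min\Big\{\Lambda,\ \gamma\log^+\frac{\sqrt\epsilon}{|\xi|}\Big\}.$$

Thus $\psi=\Lambda$ on $[-\epsilon,\epsilon]$, and $\psi=0$ outside $[-\sqrt\epsilon,\sqrt\epsilon]$. Define nonnegative vectors $b^{(0)},\dots,b^{(N)}\in\Re^N$ by

$$b_j^{(k)}=\min\Big\{\epsilon,\ \frac1{t_j}\int_{s_j}^{s_{j+1}}\psi(\xi-s_k)\,d\xi\Big\}.$$

**Lemma 5.1** *We have $\|b^{(k)}\|\le1/4$ and $\|b^{(k)}-b^{(l)}\|^2\le\pi^2\gamma^2|s_k-s_l|$. If $t_k\ge\epsilon/\Lambda$, then $b_k^{(k)}=\epsilon$.*

PROOF.

The functions $t_j^{-1}\mathbf 1_{[s_j,s_{j+1}]}$ are orthonormal in $L^2(\Re)$, and truncation does not increase distances. Bessel's inequality and (5.1) give $\|b^{(k)}\|^2\le2\sqrt\epsilon\,\Lambda^2\le1/16$. In the same way,

$$\|b^{(k)}-b^{(l)}\|^2\le\gamma^2\int_\Re\log^2\Big|\frac{\xi-s_k}{\xi-s_l}\Big|\,d\xi=\pi^2\gamma^2|s_k-s_l|,$$

where we used $\int_\Re\log^2|1-1/\xi|\,d\xi=\pi^2$. Finally, for $\epsilon/\Lambda\le t_k\le1$,

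$$\frac1{t_k}\int_0^{t_k^2}\psi(\xi)\,d\xi\ge\Lambda\min\{t_k,\epsilon/t_k\}\ge\epsilon.\qquad\square$$

Let $h_k\in[t_k/2,t_k]$ be numbers specified below, and put $m_k=h_k(\epsilon-b_k^{(k)})\ge0$. Define $x_k=(z^{(k)},y^{(k)})$ by $z^{(0)}=1$, $y^{(0)}=0$ and

$$z^{(k+1)}=z^{(k)}-m_k,\qquad y^{(k+1)}=y^{(k)}-h_ke_k+m_kb^{(k)}. \tag{5.2}$$

Let $c\in\Re^N$ have the coordinates $c_j=y_j^{(j)}$.

**Lemma 5.2** *For $0\le k,l\le N$ we have $1/2\le z^{(k)}\le1$, $\ y^{(k)}\le c$, and $\|x_k-x_l\|^2\ge|s_k-s_l|/16$.*

PROOF.

We have $m_k\le\epsilon t_k$, and by Lemma 5.1, $m_k=0$ unless $t_k<\epsilon/\Lambda$. Hence $\sum_km_k\le N\epsilon^2/\Lambda\le1/2$, which proves the first assertion.

Fix $\xi\in\Re$, and consider the indices $k$ with $m_k\psi(\xi-s_k)>0$. Their intervals $[s_k,s_{k+1}]$ do not overlap, and all lie in one interval of length $3\sqrt\epsilon$. So the sum of $t_k^2$ over these indices is at most $3\sqrt\epsilon$. By the Cauchy–Schwarz inequality and (5.1),

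$$\sum_km_k\psi(\xi-s_k)\le\Lambda\epsilon\sqrt{3N\sqrt\epsilon}\le2\Lambda^{3/2}\epsilon^{1/4}\le1/4.$$

Integrating over $[s_j,s_{j+1}]$ gives $\sum_km_kb_j^{(k)}\le t_j/4$. Therefore,

$$y_j^{(l)}\le y_j^{(k)}-t_j/4\qquad\text{whenever }k\le j<l.$$

This proves the third assertion. It also proves the second, because $y_j^{(k)}$ is nondecreasing in $k$ for $k\le j$. □

By the two lemmas, the map $x_k\mapsto b^{(k)}$ has Lipschitz constant $4\pi\gamma$. Kirszbraun's theorem [12] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Take such an extension and compose it with the projection onto the ball of radius $1/4$. Call the result $b(x)$, and set

$$H(x)=2J(x)^TJ(x),\qquad J(x)=\begin{bmatrix}1&0\\ b(x)&I\end{bmatrix}.$$

The singular values of $J(x)$ lie in $[3/4,5/4]$. Hence (2.2) holds with $\kappa=4$ and Lipschitz constant $20\pi\gamma=\beta$.

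The objective is

$$f(z,y)=\epsilon|z|+\|(y-c)^+\|.$$

Its minimum is $0$, attained on $X^*=\{(0,y):y\le c\}$. Let $K$ consist of the points within distance $2$ of $X^*$. By Lemma 5.2, each $x_k$ is interior to $K$, and $g_k=(\epsilon,e_k)$ is a subgradient at $x_k$ for $k<N$. Direct computation gives

$$H(x_k)^{-1}g_k=\tfrac12\Big(\epsilon-b_k^{(k)},\ e_k-(\epsilon-b_k^{(k)})b^{(k)}\Big),\qquad \|g_k\|_*^2=\tfrac12\Big(1+(\epsilon-b_k^{(k)})^2\Big).$$

With $h_k=t_k/2$, the sequence (5.2) is therefore the run of (2.3) with stepsizes $t_k$. With $h_k=t_k/(2\|g_k\|_*)$, it is the run with normalized steps. Both choices lie in $[t_k/2,t_k]$ and depend only on $t_k$ and $b^{(k)}$, so the construction is not circular. Since $80\pi<252$, we arrive at the following result.

**Theorem 5.1** *Let $\beta>0$, let $\epsilon>0$ be sufficiently small, and let*

$$N\le\frac{\beta}{252}\,\epsilon^{-2}\log(1/\epsilon).$$

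*For any $t_0,\dots,t_{N-1}\in(0,1]$ there is a problem in $\Re^{N+1}$, satisfying (2.1) and (2.2) with this $\beta$, $\kappa=4$ and $L=R=2$, and a run of (2.3) with exact subgradients of norm at most $L$, such that*

$$f(x)-f^*\ge\epsilon/2\qquad\text{for all }x\in\mathrm{conv}\{x_0,\dots,x_N\}.$$

*The same statement holds for the normalized stepsizes $t_k/\|g_k\|_*$.*

For these values of $\kappa,L,R$ and small $\epsilon$, the upper and lower bounds agree up to an absolute factor, including their dependence on $\beta$. The set $K$ constructed here is unbounded, as (2.1) permits.

## 6 Hidden convexity and path-following

We first consider a change of variables. Let $K$ have interior points, and let $\Psi:K\to\Re^n$ be continuously differentiable with Jacobian $J$. Suppose that $Z=\Psi(K)$ is convex and that

$$\|x-y\|\le\|\Psi(x)-\Psi(y)\|\le\sqrt\kappa\,\|x-y\|,\qquad \|J(x)-J(y)\|\le\frac\beta{2\sqrt\kappa}\|x-y\|. \tag{6.1}$$

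Any bi-Lipschitz map with Lipschitz Jacobian satisfies (6.1), for suitable $\kappa$ and $\beta$, after a dilation of $x$.

The function $F=f\circ\Psi^{-1}$ is in general not convex. Let $L$ now denote its Lipschitz constant. The ordinary projected subgradient method for $F$ is

$$z_{k+1}=\Pi_Z(z_k-tg_k), \tag{6.2}$$

where $\Pi_Z$ is the Euclidean projection. It does not use $\Psi$. Put $x_k=\Psi^{-1}(z_k)$. In accordance with the chain rule, we assume

$$J(x_k)^T\mathbb E_kg_k\in\partial f(x_k),\qquad \mathbb E_k\|g_k\|^p\le L^p. \tag{6.3}$$

**Theorem 6.1** *Under (2.1), (6.1) and (6.3), the sequence $(x_k)$ is admissible for $H=J^TJ$, with $M=\sqrt{2\kappa}L$. Hence Theorem 4.1, and for exact subgradients Theorem 4.2, applies to the values $F(z_k)$. In particular, for $t=R/(L\sqrt{2N\Gamma_p})$,*

$$\mathbb EF(z_{\bar k})-\min_ZF\le128\,\kappa LR\sqrt{2\Gamma_p/N}.$$

*For fixed $\kappa,\beta,L,R$, the method (6.2) thus needs $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ samples if $p=3$, and $\mathcal O(\epsilon^{-2}\log^3(1/\epsilon))$ samples if $p=2$.*

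PROOF.

By (6.1), $H$ satisfies (2.2), and $f$ has Lipschitz constant $\sqrt\kappa L$. Put $\delta=z_{k+1}-z_k$. Since $z_k\in Z$, the properties of the projection give

$$\|d_k\|\le\|\delta\|\le t\|g_k\|,\qquad \|tg_k+\delta\|\le t\|g_k\|.$$

This proves (2.6).

Let $u\in K$ with $\beta\|u-x_k\|\le1$. The curve $s\mapsto\Psi(x_{k+1}+s(u-x_{k+1}))$, $0\le s\le1$, starts at $z_{k+1}$ and stays in $Z$. The optimality condition of the projection therefore gives

$$(tg_k+\delta)^TJ(x_{k+1})(u-x_{k+1})\ge0.$$

By (6.1),

$$\|J(x_{k+1})(u-x_{k+1})-J(x_k)(u-x_k)\|\le(\sqrt\kappa+\tfrac12)\|d_k\|,\qquad \|\delta-J(x_k)d_k\|\le\frac\beta{4\sqrt\kappa}\|d_k\|^2.$$

Combining these inequalities, we obtain

$$t\,(J(x_k)^Tg_k)^T(x_k-u)\le(u-x_k)^TH(x_k)d_k+(\sqrt\kappa+\tfrac34)\,t^2\|g_k\|^2.$$

Taking conditional expectations proves (2.5). □

For constant stepsizes the logarithm is needed here as well, even on a bounded set. Let $0<t\le1/2$ and $m=\lfloor t^{-2}\rfloor$. Let $B$ be the skew-symmetric $m\times m$ matrix with entries

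$$B_{ij}=\frac1{m\sin(\pi(j-i)/m)}\qquad(i\ne j).$$

The cosecant inequality of Montgomery and Vaughan [13], applied to the points $i/m$, gives $\|B\|\le1$. On $Z=\{(\zeta,y):|\zeta|\le1,\ \|y\|\le1\}$, consider

$$F(\zeta,y)=\eta\zeta+\|e^{-\zeta B}y\|_\infty,\qquad \eta=\frac t{2m}\sum_{l=1}^{m-1}\frac1{\sin(\pi l/m)}\ge\frac{t\log m}{2\pi}.$$

The map $(\zeta,y)\mapsto(\zeta,e^{-\zeta B}y)$ takes $Z$ onto itself and makes $F$ convex. After a dilation, the constants $\kappa,\beta,L,R$ are bounded independently of $t$.

Let $\zeta=0$ and $y=\pm\frac t2(-1,\dots,-1,1,\dots,1)$, with $i-1$ entries equal to $-1$ and $1\le i\le m$. Then $\pm e_i^TBy=\eta$, so $(0,\pm e_i)$ is a subgradient of $F$. The step (6.2) changes only the sign of $y_i$. The method thus cycles with period $2m$, and its error stays above $\eta=\Omega(t\log(1/t))$.

Accuracy $\epsilon$ therefore requires $t=\mathcal O(\epsilon/\log(1/\epsilon))$. With such a stepsize, the linear function $2\epsilon\zeta$, started at $\zeta=0$, takes $\Omega(\epsilon^{-2}\log(1/\epsilon))$ steps.

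Finally, we return to the problem of [8], which is to minimize a convex function $f$ over a bounded polyhedron $\{x\in\Re^n:Ax=b,\ x\ge0\}$ containing a positive point. Normalize $f$ so that its values differ by at most $1$. Write $X=\mathrm{diag}(x)$ and $\|v\|_x=\|X^{-1}v\|$, and let $e$ be the all-one vector.

We allow any scaling such that, for $Av=0$ and positive feasible $x,y$ with $\|x-y\|_x\le1/2$,

$$\|v\|_x^2\le v^TH(x)v\le\kappa_0\|v\|_x^2,\qquad |v^T(H(x)-H(y))v|\le\beta_0\|x-y\|_x\|v\|_x^2. \tag{6.4}$$

Let $f_\mu(x)=f(x)-\mu\sum_i\log x_i$. A *step of length $\tau$* takes an exact subgradient $g$ of $f_\mu$ at $x$ and moves to $x+v$, where $v$ minimizes $g^Tv$ subject to $Av=0$ and $v^TH(x)v\le\tau^2$. (We take $v=0$ if this minimum is zero.) For $H(x)=X^{-2}$ this is the step of [8].

**Theorem 6.2** *Assume (6.4) with fixed $\kappa_0$ and $\beta_0$, and let $0<\epsilon\le1/2$. Starting at the analytic center, a path-following scheme with parameters $\mu$ and step lengths fixed in advance finds an $\epsilon$-optimal point in $\mathcal O(n^{5/2}\epsilon^{-2}\log(n/\epsilon))$ such steps.*

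PROOF.

Let $x(\mu)$ minimize $f_\mu$. Put $\pi_\mu(x)=(f_\mu(x)-f_\mu(x(\mu)))/\mu$ and $v=X(\mu)^{-1}(x-x(\mu))$. The optimality of $x(\mu)$ gives $f(x)\ge f(x(\mu))+\mu e^Tv$ for feasible $x$. As in Lemmas 2.1 and 4.1 of [8], it follows that $f(x(\mu))\le f^*+n\mu$ and

$$\pi_\mu(x)\ge\omega(x):=\sum_i(v_i-\log(1+v_i))\ge\frac{\|v\|^2}{2(1+\|v\|)}. \tag{6.5}$$

Let $c=1/50$. We maintain the inequality $\pi_\mu(x)\le c^2$, which holds at the analytic center for $\mu=c^{-2}$. By (6.5), it implies $\|v\|\le2c$. Hence

$$f(x)\le f(x(\mu))+\mu(c^2+2c\sqrt n)\le f^*+2n\mu.$$

Put $\alpha=c/\sqrt n$ and $\mu'=\mu/(1+\alpha)$. Up to an additive constant, $\pi_{\mu'}$ equals

$$G=\pi_\mu+\alpha(\pi_\mu-\omega)+\alpha e^Tv.$$

We have $\pi_\mu-c\|v\|\le G\le2\pi_\mu+c\|v\|$. Thus $G\ge-c^2$ everywhere by (6.5), while $G\le4c^2$ at the current point. So $\pi_{\mu'}(x)\le5c^2$.

Apply Theorem 4.2 to $\pi_{\mu'}$ on

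$$K=\{x:Ax=b,\ \|x-x(\mu')\|_{x(\mu')}\le1/6\},$$

using the Euclidean norm $\frac67\|\cdot\|_{x(\mu')}$ on the null space of $A$. By (6.4), the constants $\kappa,\beta,R$ are $\mathcal O(1)$.

For positive feasible $x$, the point $x+d$ is feasible whenever $Ad=0$ and $\|d\|_x\le1$. Every subgradient $g$ of $f$ at $x$ therefore satisfies $g^Td\le1$ for such $d$. So we may take $L=\mathcal O(1/\mu'+\sqrt n)$, with $L\ge2$.

Let $\tau$ be a sufficiently small constant multiple of $1/(L\log L)$. By Theorem 4.2, all iterates satisfy $\pi_{\mu'}\le6c^2$, and $\pi_{\mu'}\le c^2$ after $\mathcal O(L^2\log L)$ steps. By (6.5), the iterates lie in the relative interior of $K$. Thus the ball constraint is never active, and the steps are exactly those defined above.

We stop as soon as $\mu\le\epsilon/(2n)$. Since $1/\mu$ grows by the factor $1+c/\sqrt n$ in each stage, the sum of $L^2$ over all stages is $\mathcal O(n^{5/2}\epsilon^{-2})$. □

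Methods that exploit the Hessian structure of the barrier, such as that of Nesterov [15], have a better dependence on $n$. The point of Theorem 6.2 is that this structure is not needed for the exponent 2 in $\epsilon$.

## 7 Concluding remarks

For a fixed convex objective, a Lipschitz continuous scaling satisfying (2.2) is almost as good as a Hessian: under our assumptions, the dimension-free complexity with prescribed stepsizes in $(0,1]$ is of order $\epsilon^{-2}\log(1/\epsilon)$. In the upper bound, the logarithm is the number of dyadic time scales in Lemma 3.1. Section 5 shows that a scaling can collect a loss on all these scales at once.

Several questions remain. We do not know whether second moments suffice for a single logarithm, or whether the last iterate attains the same rate when the subgradients are random. The lower bound uses a dimension that grows with $1/\epsilon$ and stepsizes that are fixed in advance, apart from normalization. It leaves open whether the logarithm disappears in fixed dimension or under an adaptive stepsize rule.
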